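# Gradual Sampling Is Minimax Optimal: Curriculum Learning from Any Number of Biased Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Easy examples give quiet but biased gradients, while hard examples give faithful but noisy ones. Qing et al. (CVPR 2022) model this trade-off with two groups of data and a Polyak–Łojasiewicz objective, and they bound the excess risk of training on the easy group first. We determine the minimax excess risk for any number of sources, each with its own bias, multiplicative noise, additive noise and budget. One formula gives both the upper and the lower bound, with universal constants that do not depend on the number of sources. One pass of SGD in an explicit order attains it. When the sources are graded from easy to hard, that order is Gradual Sampling. For two groups, the result removes the logarithm and the bias floor from the earlier bound. It also shows that Random Sampling and hard-to-easy training can be exponentially worse, whichever optimizer they use.

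## 1. Introduction

The order of the training data can matter a great deal. In their work on untrimmed videos, Qing et al. [1] widen the window from which clips are drawn as training proceeds, and call this Gradual Sampling (GS).

Their analysis considers an $L$-smooth objective $\mathcal L$ that satisfies the $\mu$-Polyak–Łojasiewicz (PL) condition and has initial gap $\Delta_0$. The learner has $n$ easy gradients, with bias at most $p\hat\Delta$ and variance at most $\sigma^2$. It also has $m$ unbiased gradients of the full mixture, with variance at most $\frac h2\|\nabla\mathcal L\|^2+\sigma^2$. Their main theorem bounds the excess risk of Random Sampling (RS) by $O(\Delta_0)$. For large enough $n$, it bounds that of GS by

$$O\!\left(\frac{L\sigma^2\log n}{\mu^2n}+\frac{p^2\hat\Delta^2}{\mu}\right).\tag{1}$$

This leaves three gaps. Two upper bounds cannot show that one strategy is better than the other. Bound (1) does not improve with $m$. Finally, a gradual schedule has many levels of difficulty, while the theorem has two.

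In this paper, we close all three. We assign to any collection of sources an *effective sample size* $N_{\rm eff}(\delta)$ at each accuracy $\delta$. With $\kappa=L/\mu$, the minimax excess risk is then

$$\Theta(1)\cdot\sup_{0<\delta\le\Delta_0}\ \delta\,\exp\!\big(-\Theta(1)\,N_{\rm eff}(\delta)/\kappa\big).$$

The lower bound covers all randomized first-order learners, including those that observe loss values and revisit examples. The difficulty in the upper bound is that the formula counts each example at every accuracy, whereas SGD spends it at only one. We prove that a greedy allocation loses only a constant factor.

## 2. Related Works

**Curricula and heterogeneous data.** Curriculum learning was proposed by Bengio et al. [2]. Song et al. [3] study data order and learning rates for two unbiased sources under strong convexity. Xu et al. [4] analyze training on augmented data followed by original data, which is close to the two phases of [1]. Chayti and Karimireddy [5] exploit auxiliary gradients under Hessian similarity, which we do not assume.

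**Biased gradients.** Ajalloeian and Stich [6] and Demidovich et al. [7] give PL rates for SGD with one biased oracle. Our one-step inequality is the standard one, used in [1, 6]. Shyam and Bullins [8] prove lower bounds for finding stationary points with a biased oracle. These results do not address several sources with separate budgets.

**Lower bounds under the PL condition.** Yue et al. [9] show that deterministic methods need $\Omega(\kappa\log(\Delta_0/\epsilon))$ exact gradients to reach accuracy $\epsilon$. Masiha et al. [10] prove the stochastic bound $\Omega(\kappa\sigma^2/(\mu\epsilon))$. Ou and Wang [11] obtain the sum of the two for randomized methods and large $\kappa$, and also treat heavy tails. These are the closest lower bounds we know. Their finite-variance rates are the case of our formula with one source, no bias and no multiplicative noise.

Our construction borrows chains of hidden directions from Carmon et al. [12], Bernoulli revelation from Arjevani et al. [13], and geometrically shrinking links from [9, 11]. Our instance for small $\kappa$ uses nested regions, as does the fixed-dimensional bound of [11]. The additional feature we need is that the links have disjoint supports and gradients dominated by $\nabla\mathcal L$. One instance is then hard for all sources at once.

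## 3. Curriculum Learning from Many Sources

There are $K$ sources. Source $k$ may be queried $n_k$ times, and $N=\sum_kn_k$. Its gradients have bias at most $b_k$ and variance at most $h_k\|\nabla\mathcal L\|^2+\sigma_k^2$. Section A.1 gives the precise model.

### 3.1. Effective Sample Size

Each source has a bias level and a noise level,

$$\beta_k=\frac{b_k^2}{\mu},\qquad \theta_k=\frac{\sigma_k^2}{\mu(1+h_k)}.$$

Reading $\delta/0$ as $\infty$, define

$$r_k(\delta)=\frac{\min\{1,\delta/\theta_k\}}{1+h_k},\qquad N_{\rm eff}(\delta)=\sum_{k:\ \beta_k\le\delta}n_k\,r_k(\delta),$$

$$\Phi(c)=\sup_{0<\delta\le\Delta_0}\delta\,e^{-cN_{\rm eff}(\delta)/\kappa}.\tag{2}$$

An example thus counts as $r_k(\delta)$ exact gradients above its bias level, and as none below it. Changing $c$ is the same as rescaling all budgets.

We call the sources *graded* if $\beta_1\ge\dots\ge\beta_K$ and $\theta_1\ge\dots\ge\theta_K$. This holds, for example, when the bias decreases, $h_k$ increases and $\sigma_k$ is constant.

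### 3.2. Gradual Sampling

The algorithm starts at $w_0=0$ and makes one pass over $N$ fresh examples, with updates $w_{t+1}=w_t-\eta_t\nabla\ell(w_t;\xi_t)$. It returns $w_N$.

**Learning rates.** We track a deterministic risk bound $x_t$, starting from $x_0=\Delta_0$. If step $t$ uses source $k$, then $\eta_t$ attains the minimum in

$$x_{t+1}=\min_{0\le\eta\le\frac1{L(1+h_k)}}\Big\{\big(1-\mu\eta(1-L\eta h_k)\big)x_t+\frac{\eta b_k^2}2+\frac{L\eta^2\sigma_k^2}2\Big\}.\tag{3}$$

**Order.** Number the examples $1,\dots,N$, source by source. Each example inherits the parameters of its source. Put $\epsilon=\Phi(1/350)$ and $\delta_l=2^l\epsilon$, and let $J\ge0$ be the largest index with $\delta_J\le\Delta_0$. For $l=1,\dots,J$:

1. Sort the unassigned examples with $\beta_i\le\delta_l$ by increasing $\theta_i$, breaking ties by decreasing number.
2. Assign to block $I_l$ the shortest initial segment with $\sum_{i\in I_l}r_i(\delta_l)\ge6\kappa$.

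Train first on the unassigned examples and then on $I_J,\dots,I_1$, each in numerical order. For graded sources this is simply the order $1,\dots,N$, so the algorithm is GS and the blocks need not be computed.

**Theoretical analysis.** The formal statement of our main result and its proof are in the Appendix.

**Theorem 1 (Informal).** *Let $\kappa\ge2$. There is a universal constant $C$ such that:*

*(1) every learner has excess risk $\Omega(\Phi(C))$ on some instance;*

*(2) the algorithm above has expected excess risk at most $6\,\Phi(1/350)$ on every instance.*

For graded sources, therefore, no optimizer or adaptive sampling rule improves on GS in the worst case by more than constant factors in risk and budget.

## 4. Comparisons

We now evaluate the formula. Throughout, $\kappa\ge2$ and $c,C>0$ are universal constants. The proofs are in Section B.

**Two groups.** The setting of [1] consists of two graded sources, with $(b_k,h_k,\sigma_k,n_k)$ equal to $(p\hat\Delta,0,\sigma,n)$ and $(0,h/2,\sigma,m)$. With the convention $A/0=\infty$, put

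$$A=\frac{L\sigma^2}{\mu^2},\quad\beta=\frac{p^2\hat\Delta^2}{\mu},\quad\bar n=\frac n\kappa,\quad\bar m=\frac m{\kappa(1+h/2)},\quad\tau=\min\Big\{\Delta_0,\frac An+\beta\Big\}.$$

**Corollary 1.** *GS has expected excess risk $O(\Lambda(c))$, and every learner has worst-case expected excess risk $\Omega(\Lambda(C))$, where*

$$\Lambda(c)=\Delta_0e^{-c(\bar n+\bar m)}+\tau e^{-c\bar m}+\min\{\tau,A/m\}.$$

Here $\tau$ is at most the expression in (1) without its logarithm. The second phase contracts $\tau$ geometrically until it reaches $A/m$, so the risk tends to zero as $m$ grows.

**Random Sampling.** RS spends all $n+m$ queries on the mixture. By Corollary 1 with no easy queries, every such learner has worst-case risk

$$\Omega\!\left(\Delta_0\exp\Big(-\frac{C(n+m)}{\kappa(1+h/2)}\Big)+\min\Big\{\Delta_0,\frac A{n+m}\Big\}\right).$$

When $n+m\le\kappa h$, this is $\Omega(\Delta_0)$, whereas GS achieves $O(\Delta_0e^{-cn/\kappa}+A/n+\beta)$. This proves the separation suggested in [1].

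**Importance of the order.** Access to easy data does not by itself give the optimal rate.

**Proposition 1.** *A learner that makes all its mixture queries before its first easy query has worst-case expected excess risk $\Omega(\min\{\beta,\Delta_0e^{-C\bar m}\})$, however large $n$ is.*

For example, take $\sigma=0$, $\Delta_0\ge\beta e^{C\bar m}>0$ and $n$ large. Hard-to-easy training stays at $\Omega(\beta)$, while GS reaches $O(\beta e^{-c\bar m})$ with the same budgets.

**A linear schedule.** The window used in practice in [1] grows linearly. Since our constants do not depend on $K$, we can give each step its own source.

**Corollary 2.** *Let $K=N$, $n_t=1$, $b_t=b(1-t/N)$, $\sigma_t=\sigma$ and $h_1\le\dots\le h_N\le h$. Fix $b,\sigma>0$ and $h,L,\mu,\Delta_0$. For all large $N$, the minimax risk is $\Theta\big((b^2/\mu)^{1/3}(A/N)^{2/3}\big)$, and GS attains it.*

A linearly vanishing bias therefore limits every learner to the rate $N^{-2/3}$. Spending a constant fraction of the budget on unbiased data restores the rate $1/N$.

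## 5. Discussions

**Limitations.** The bounds match up to constants in both the prefactor and the exponent, and we have not optimized these constants. As in [1], the learning rates use the problem parameters. The lower bound counts oracle evaluations and needs a dimension nearly linear in $N+\kappa$. Additional structure, such as uniform smoothness of the individual losses, may allow faster rates. We do not test the assumptions on video data.

**Conclusion.** Under the PL condition, the value of a collection of biased and noisy sources is determined by its effective sample size. One suitably ordered pass of SGD realizes that value, and for graded sources the easy-to-hard order is optimal.

# Appendix

Section A states and proves the main theorem. Section B proves the results of Section 4.

## A. Minimax Analysis of the Gradual Sampling Strategy

### A.1. Preliminary

Let $\mathcal L:\mathbb R^d\to\mathbb R$ have minimum value $\mathcal L_*$, with $\mathcal L(0)-\mathcal L_*\le\Delta_0$ for a given $\Delta_0>0$. Source $k$ supplies i.i.d. examples $\xi\sim\mathcal D_k$, independently of the other sources. The losses $\ell(\cdot;\xi)$ are differentiable, and $\mathcal F_k=\mathbb E_{\mathcal D_k}\ell(\cdot;\xi)$ satisfies $\nabla\mathcal F_k=\mathbb E_{\mathcal D_k}\nabla\ell(\cdot;\xi)$. The following hold at every $w$.

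**Assumption 1 (PL condition).** $2\mu(\mathcal L(w)-\mathcal L_*)\le\|\nabla\mathcal L(w)\|^2$.

**Assumption 2 (Smoothness).** $\nabla\mathcal L$ is $L$-Lipschitz.

**Assumption 3 (Bias).** $\|\nabla\mathcal F_k(w)-\nabla\mathcal L(w)\|\le b_k$.

**Assumption 4 (Variance).** $\mathbb E_{\mathcal D_k}\|\nabla\ell(w;\xi)-\nabla\mathcal F_k(w)\|^2\le h_k\|\nabla\mathcal L(w)\|^2+\sigma_k^2$.

A *learner* is a measurable, adaptive, randomized procedure that knows these parameters. A query names a point $w$, a source, and the index of a new or previously used example $\xi$ of that source. The answer is $(\ell(w;\xi),\nabla\ell(w;\xi))$. Whatever the answers, the learner makes at most $n_k$ queries to source $k$ and then outputs any point $\widehat w$.

**Remark.** In [1], $\mathcal L=(1-p)\mathcal F_s+p\mathcal F_l$ and $\|\nabla\mathcal F_s-\nabla\mathcal F_l\|\le\hat\Delta$, so the easy source has bias at most $p\hat\Delta$. Conversely, for $p>0$, any instance with this bias has that form: take $\mathcal F_l=(\mathcal L-(1-p)\mathcal F_s)/p$. As in Assumption 5 of [1], the mixture gradient is an oracle constrained only by its mean and variance.

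### A.2. Theoretical Analysis

**Theorem 2 (Formal Version of Theorem 1).** *There is a universal constant $C$ such that the following hold for all $\kappa\ge2$, $\Delta_0>0$, $K\ge1$, all $b_k,h_k,\sigma_k\ge0$ and all budgets $n_k$.*

*(1) There is a dimension $d=O((N+\kappa)\log(N+\kappa))$ in which, for every learner, some instance satisfying Assumptions 1–4 has*

$$\Pr\big[\mathcal L(\widehat w)-\mathcal L_*\ge\Phi(C)/C\big]\ge1/4.$$

*(2) The algorithm of Section 3.2 is well defined. In every dimension and on every instance satisfying Assumptions 1–4,*

$$\mathbb E[\mathcal L(w_N)-\mathcal L_*]\le6\,\Phi(1/350).$$

*If the sources are graded, it uses them in the order $1,\dots,K$.*

#### A.2.1. Proof of Theorem 2 (1)

We write the objective as a base function plus links. Link $j$ leads to a hidden region $E_j$, and link $j+1$ vanishes outside that region. Below, $u_{<j}=(u_1,\dots,u_{j-1})$, and $C$ denotes universal constants.

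**Lemma 1.** *There is a universal $C_1\ge1$ with the following property. Let $\kappa\ge2$ and $\delta>0$, let $Q\ge2$ be an integer, and put $T=N+1+\lceil\kappa\rceil$. There are a set $\mathcal U$ of size $Q$, a dimension $d=O(T\log Q)$ and a number $\gamma\in(0,C_1/\kappa]$ such that each $u\in\mathcal U^T$ defines $C^1$ functions $B,H_1,\dots,H_T$ on $\mathbb R^d$ and closed sets $E_1,\dots,E_T$. With $\mathcal L=B+\sum_jH_j$ and $\alpha_j=e^{-\gamma(j-1)}$, they satisfy:*

*(a) Assumptions 1 and 2 hold, and $\mathcal L(0)-\mathcal L_*\le\delta$.*

*(b) The $H_j$ have disjoint supports, and $\|\nabla H_j\|^2\le\min\{\mu\delta\alpha_j,\ C_1\|\nabla\mathcal L\|^2\}$ everywhere.*

*(c) $H_j$ and $E_j$ depend only on $u_1,\dots,u_j$. For fixed $u_{<j}$, the $Q$ choices of $u_j$ give disjoint sets $E_j$.*

*(d) For each $j\le N+1$ there is a $C^1$ function $B_j$, depending only on $u_{<j}$, such that on the open set $O_j=\mathbb R^d\setminus\bigcup_{i\ge j}E_i$,*

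$$B=B_j,\qquad H_i=0\ \ (i>j),\qquad\mathcal L-\mathcal L_*\ge\delta\alpha_j/C_1.$$

*Proof.* Let $\mathcal U$ consist of $Q$ unit vectors in $\mathbb R^D$ with pairwise distances greater than 1. Hoeffding's inequality for normalized random sign vectors shows that $D=\lceil16\ln Q\rceil$ suffices. Fix a smooth nondecreasing function $\psi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$.

In each of two cases we build an unscaled objective $f$. To *rescale by* $(\lambda,s)$ means to replace every function $F$ by $\lambda s^2F(\cdot/s)$ and every set $E$ by $sE$. The rescaled $f$ is $\mathcal L$.

**Case 1: large $\kappa$.** For $v\in\mathbb R^D$, put $\omega(v)=\sqrt{1+\|v\|^2}-1$ and $P(v)=\frac12(\|v\|-1)_+^2$. Both are convex and 1-smooth, and $\omega$ is 1-Lipschitz. For a unit vector $u$, define

$$W_u(v)=\omega(v-u)+P(v),\qquad S_u(v)=\psi(4\|v-u\|)\,\big(1+\omega(v)-\omega(v-u)\big).$$

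Then $0\le S_u\le2$, and the gradient and Hessian of $S_u$ have norm at most $C$. Write $t=\|v-u\|$. If $t\le1/4$, then $S_u=0$. If $t\ge1/2$, then $W_u+S_u=1+\omega+P$, which does not depend on $u$. Moreover,

$$t^2/8\le W_u(v)\le t^2,\qquad\langle\nabla W_u(v),v-u\rangle\ge t^2/8.\tag{4}$$

Indeed, each summand of $W_u$ is at most $t^2/2$. For $t\le4$ we have $\omega(v-u)\ge t^2/6$, and for $t\ge4$ we have $P(v)\ge(t-2)^2/2\ge t^2/8$. The last inequality in (4) follows from convexity and $W_u(u)=0$.

Let $M\ge1$, $\gamma=1/M$ and $a_j=\sqrt{\alpha_j}$, so that $\sum_{i\ge j}a_i^2\le2Ma_j^2$. For $x=(x_1,\dots,x_T)\in(\mathbb R^D)^T$, put

$$v_j=x_j/a_j,\quad e_j=v_j-u_j,\quad\rho_j=\Big(\sum_{i\le j}\|e_i\|^2\Big)^{1/2},\quad\Gamma_j=1-\psi(16\rho_{j-1}),$$

with $\rho_0=0$. Define

$$B=\sum_ja_j^2(W_{u_j}+S_{u_j})(v_j),\qquad H_j=-a_j^2\,\Gamma_j\,S_{u_j}(v_j),\qquad E_j=\{\|e_j\|\le1/2\}.$$

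Then

$$f=B+\sum_jH_j=\sum_ja_j^2\big[W_{u_j}(v_j)+(1-\Gamma_j)S_{u_j}(v_j)\big].$$

Hence $\min f=0$ and $f(0)\le6M$. Property (c) is immediate.

*Smoothness.* The support of $H_j$ lies in $\{\rho_{j-1}\le1/8,\ \|e_j\|\ge1/4\}$, and these sets are pairwise disjoint. As a function of $(v_1,\dots,v_j)$, the product $\Gamma_jS_{u_j}$ has gradient and Hessian of norm at most $C$. Since $a_i\ge a_j$ for $i\le j$, we get $\|\nabla H_j\|\le Ca_j$ and $\|\nabla^2H_j\|\le C$. The function $B$ is block separable and $C$-smooth. Thus $f$ is $C$-smooth.

*PL condition.* Each $1-\Gamma_j$ is nondecreasing in $\|e_i\|$, and $S_{u_j}\ge0$. The terms of $f$ with index above $i$ therefore contribute nonnegatively to $\langle\nabla_{x_i}f,e_i\rangle$. By (4), this inner product is at least $a_i\big(\|e_i\|^2/8-C(1-\Gamma_i)\|e_i\|\big)$. Consequently

$$a_i\|e_i\|\le8\|\nabla_{x_i}f\|+Ca_i(1-\Gamma_i).\tag{5}$$

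If $\rho_T\le1/16$, then every $\Gamma_i=1$ and every $\nabla H_i=0$. In this case (4) and (5) give $f\le64\|\nabla f\|^2$.

Otherwise, let $j$ be the first index with $\rho_j>1/16$. Then $\Gamma_i=1$ for $i\le j$, so

$$a_j^2/256\le\sum_{i\le j}a_i^2\|e_i\|^2\le64\|\nabla f\|^2.\tag{6}$$

Combining (4)–(6),

$$f\le\sum_ia_i^2\|e_i\|^2+2\sum_{i>j}a_i^2\le128\|\nabla f\|^2+C\sum_{i>j}a_i^2\le CM\|\nabla f\|^2.$$

Also, $\nabla H_i=0$ for $i<j$, while $\|\nabla H_i\|\le Ca_j\le C\|\nabla f\|$ for $i\ge j$ by (6).

*Behavior on $O_j$.* Here $\|e_i\|>1/2$ for all $i\ge j$. Thus $H_i=0$ for $i>j$, and the terms of $B$ with $i\ge j$ equal $a_i^2(1+\omega+P)(v_i)$. This substitution defines $B_j$. If $j+M\le T$, then (4) also gives

$$f\ge\frac1{32}\sum_{i=j}^{j+\lfloor M\rfloor}a_i^2\ge\frac{Ma_j^2}{32e}.$$

*Scaling.* Choose a universal $C_0\ge2$ such that $f$ is $C_0$-smooth, $f\le C_0M\|\nabla f\|^2$ and $\|\nabla H_j\|\le C_0a_j$. For $\kappa\ge2C_0^2$, take $M=\kappa/(2C_0^2)$. Then $j+M\le T$ for all $j\le N+1$. Rescale by $\lambda=L/C_0$ and $s=\sqrt{\mu\delta}/L$. The identities

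$$\lambda C_0=L,\qquad\frac{C_0M}\lambda=\frac1{2\mu},\qquad\lambda sC_0=\sqrt{\mu\delta},\qquad\lambda s^2M=\frac\delta{2C_0^3}$$

give (a), (b) and (d).

**Case 2: $2\le\kappa<2C_0^2$.** We work in $\mathbb R^D$. The function $g_u(y)=\langle u,y\rangle(1-\psi(\|y\|/R))$ has Hessian of norm at most $C/R$. Fix a universal $R\ge2$ that makes this at most $1/3$. Put

$$a_j=(16R)^{-(j-1)},\qquad c_j=\sum_{i\le j}a_iu_i,\qquad G_j(x)=-a_j^2\,g_{u_j}\!\Big(\frac{x-c_{j-1}}{a_j}\Big),$$

with $c_0=0$, and let $f=\frac12\|x\|^2+\sum_jG_j$.

Let $V_j$ be the closed ball of radius $a_j/8$ about $c_j$. These balls are nested, and $G_{j+1}$ is supported in $V_j$. On a neighborhood of $V_j$, the function $G_j$ is affine with gradient $-a_ju_j$. At any point, therefore, at most one $\nabla^2G_j$ is nonzero, and $\frac23I\preceq\nabla^2f\preceq\frac43I$. Since $c_T$ lies in every $V_j$, we have $\nabla f(c_T)=0$. Hence $f(0)-\min f\le\frac23(9/8)^2<1$.

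Let $E_j$ be the closed ball of radius $a_j/2$ about $c_j$, and set

$$H_j=G_j\,\psi(4\|x-c_j\|/a_j),\qquad B_j=\tfrac12\|x\|^2+\sum_{i<j}(G_i-H_i),\qquad B=B_{T+1}.$$

The support of $H_j$ misses $V_j$, whereas all later links are supported in $V_j\subset E_j$. Also, $G_i-H_i$ vanishes outside $E_i$. This proves disjointness of the supports and the two identities in (d). Property (c) is again immediate.

We have $\|\nabla H_j\|\le C'a_j$ for a universal $C'\ge1$. On the support of $H_j$, and also on $O_j$, we have $\|x-c_j\|\ge a_j/4$ and hence $\|x-c_T\|\ge a_j/8$. At such points, strong convexity gives $\|\nabla f\|\ge a_j/12$ and $f-\min f\ge a_j^2/192$.

Rescale by $\lambda=3\mu/2$ and $s=\sqrt{\mu\delta}/(\lambda C')$. The Hessian now lies between $\mu I$ and $2\mu I\preceq LI$, and $\lambda s^2=2\delta/(3C'^2)$. Take $\gamma=2\ln(16R)$, so that $\alpha_j=a_j^2$. Since $\kappa$ is bounded in this case, all claims hold for a large enough universal $C_1$. ∎

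Now set $Q=4(N+1)T$ and draw $u$ uniformly from $\mathcal U^T$. An example is a vector $z\in\mathbb R^T$, drawn independently of $u$, with loss

$$\ell(w;z)=B(w)+\sum_jz_jH_j(w).$$

Define a *simulated run* of the learner with a counter $j$, initially 1. A query at $w$ with example $z$ receives the value and gradient of $B_j+\sum_{i\le j}z_iH_i$. Afterwards, the counter increases by one if $z_j\ne0$. Let $\hat\jmath\le N+1$ be its final value.

**Lemma 2.** *With probability at least $3/4$, the real and simulated runs coincide and $\mathcal L(\widehat w)-\mathcal L_*\ge\delta\alpha_{\hat\jmath}/C_1$.*

*Proof.* Fix all examples and the learner's randomness. Let $w_t$ and $j_t$ be the point and the counter at the $t$-th simulated query, treating the output as a last query.

The simulation does not use $u_i,\dots,u_T$ until it answers the query that raises the counter to $i+1$. So the event $\{j_t\le i\}$, and the point $w_t$ on that event, are determined by $u_{<i}$. By (c),

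$$\Pr[j_t\le i,\ w_t\in E_i]\le1/Q.$$

A union bound over $t$ and $i$ shows that, with probability at least $3/4$, every $w_t$ lies in $O_{j_t}$. On this event, (d) shows that every simulated answer is the true one, so the runs coincide by induction. The risk bound is the last part of (d). ∎

*Proof of Theorem 2 (1).* Fix $\delta\in(0,\Delta_0]$ and define the sources as follows.

If $\beta_k>\delta$, source $k$ always returns $z=0$, and we put $q_k=0$. Its variance is zero. By (b), its bias is at most $\sqrt{\mu\delta}<b_k$.

If $\beta_k\le\delta$, the coordinates of $z$ are independent. Each equals $1/q_k$ with probability $q_k$ and 0 otherwise, where

$$\frac1{q_k}=1+\frac{h_k}{C_1}+\frac{\sigma_k^2}{\mu\delta}.$$

This source is unbiased. By (b), its variance is

$$\Big(\frac1{q_k}-1\Big)\sum_j\|\nabla H_j\|^2\le h_k\|\nabla\mathcal L\|^2+\sigma_k^2.$$

Also, $q_k\le C_1r_k(\delta)$. Assumptions 1–4 therefore hold for every $u$.

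Consider a simulated query to source $k$, made when the counter is $j$. Condition on $u$, on the learner's randomness, and on all coordinates of examples inspected so far. Coordinate $j$ of the chosen example is either uninspected or known to be zero, since otherwise the counter would already exceed $j$. The counter thus increases with conditional probability at most $q_k$. It follows that

$$\mathbb E[\hat\jmath-1]\le\sum_kn_kq_k\le C_1N_{\rm eff}(\delta).$$

By Markov's inequality, $\hat\jmath-1\le2C_1N_{\rm eff}(\delta)$ with probability at least $1/2$. Together with Lemma 2, this gives

$$\mathcal L(\widehat w)-\mathcal L_*\ge\frac\delta{C_1}\exp\big(-2C_1^2N_{\rm eff}(\delta)/\kappa\big)$$

with probability at least $1/4$. By averaging, the same holds for some fixed $u$. Finally, take $C=2C_1^2$ and choose $\delta$ to attain at least half of the supremum $\Phi(C)$. ∎

#### A.2.2. Proof of Theorem 2 (2)

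We first bound the effect of one step, and then show that the allocation never runs out of examples.

**Lemma 3.** *For any fixed order, $x_t$ is nonincreasing and $\mathbb E[\mathcal L(w_t)-\mathcal L_*]\le x_t$. If step $t$ uses source $k$, and $\delta>0$ satisfies $\beta_k\le\delta\le x_t/3$, then*

$$x_{t+1}\le\big(1-r_k(\delta)/(8\kappa)\big)x_t.$$

*Proof.* Write $g=\nabla\mathcal L(w_t)$, $g_k=\nabla\mathcal F_k(w_t)$ and $\eta=\eta_t\le1/L$. Smoothness and the inequality $2\langle g,g_k\rangle\ge\|g\|^2+\|g_k\|^2-b_k^2$ give

$$\begin{aligned}
\mathbb E[\mathcal L(w_{t+1})\mid w_t]-\mathcal L(w_t)&\le-\eta\langle g,g_k\rangle+\frac{L\eta^2}2\big(\|g_k\|^2+h_k\|g\|^2+\sigma_k^2\big)\\
&\le-\frac\eta2(1-L\eta h_k)\|g\|^2+\frac{\eta b_k^2}2+\frac{L\eta^2\sigma_k^2}2.
\end{aligned}$$

Since $L\eta h_k\le1$, we may apply the PL condition. The coefficient of $x_t$ in (3) is nonnegative, so the risk bound follows by induction. The choice $\eta=0$ shows that $x_{t+1}\le x_t$.

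For the last claim, evaluate (3) at $\eta=r_k(\delta)/(2L)$. Then $L\eta h_k\le1/2$, $b_k^2\le\mu\delta$ and $L\eta\sigma_k^2\le\mu\delta/2$. Hence

$$x_{t+1}\le(1-\mu\eta/2)x_t+\tfrac34\mu\eta\delta\le(1-\mu\eta/4)x_t.\qquad∎$$

**Lemma 4.** *All the blocks $I_1,\dots,I_J$ exist.*

*Proof.* For a set $S$ of examples, write $\nu_l(S)=\frac1{6\kappa}\sum_{i\in S}r_i(\delta_l)$. This is nondecreasing in $l$. Put

$$\mathcal A_l=\{i:\beta_i\le\delta_l\},\qquad U_l=\mathcal A_l\setminus(I_1\cup\dots\cup I_{l-1}),\qquad Z_l=\nu_l(U_l).$$

For $1\le l\le J$, the definition of $\epsilon$ gives $\delta_le^{-N_{\rm eff}(\delta_l)/(350\kappa)}\le\epsilon$. Thus

$$\nu_l(\mathcal A_l)\ge\frac{350\ln2}6\,l\ge40\,l.\tag{7}$$

We prove by induction that $Z_l\ge20l$. This implies that $I_l$ exists. It also implies $1\le\nu_l(I_l)\le2$, because one example has weight at most 1.

Assume the claim below level $l$. Call a level $j<l$ *noisy* if $I_j$ contains an example with $\theta_i>\delta_j$. If $j$ is not noisy, then $\nu_l(I_j)=\nu_j(I_j)\le2$.

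To handle noisy $j$, observe that

$$\frac{r_i(\delta_l)}{r_i(\delta_j)}=\min\Big\{\frac{\delta_l}{\delta_j},\ \max\Big\{1,\frac{\theta_i}{\delta_j}\Big\}\Big\}$$

is nondecreasing in $\theta_i$. Since $I_j$ is an initial segment of $U_j$ in that order, we have $\nu_l(I_j)/\nu_j(I_j)\le\nu_l(U_j)/Z_j$. As $U_j\subset\mathcal A_l$, this gives $\nu_l(I_j)\le2\nu_l(\mathcal A_l)/Z_j$. Therefore

$$Z_l\ge\nu_l(\mathcal A_l)\Big(1-\sum_{j<l\text{ noisy}}\frac2{Z_j}\Big)-2l.\tag{8}$$

We bound the sum over each range $[2^s,2^{s+1})$ separately. Let $j$ be the first noisy level in the range, and let $j'\ge j$ be any noisy level in it. The set $Y=U_j\setminus(I_j\cup\dots\cup I_{j'})$ satisfies

$$\nu_j(Y)\ge Z_j-2(j'-j+1)\ge18\cdot2^s.$$

Every member of $Y$ was available at the noisy level $j'$ and was not selected. It therefore has $\theta_i>\delta_{j'}$. Hence

$$Z_{j'}\ge\nu_{j'}(Y)=2^{j'-j}\nu_j(Y)\ge18\cdot2^s\,2^{j'-j}.$$

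The range contributes at most $\frac29\,2^{-s}$ to the sum in (8), so the whole sum is at most $4/9$. By (7) and (8), $Z_l\ge\frac59\cdot40l-2l\ge20l$. ∎

*Proof of Theorem 2 (2).* If $J=0$, then $x_N\le\Delta_0<2\epsilon$. Otherwise, $x_t\le\Delta_0\le6\delta_J$ when block $I_J$ begins.

Suppose that $x_t\le6\delta_l$ when $I_l$ begins. If $x_t$ is below $3\delta_l$ at some point in the block, it stays below. If not, Lemma 3 applies at every step of the block, which then multiplies $x_t$ by at most $e^{-6/8}<1/2$. In both cases the block ends with $x_t\le3\delta_l=6\delta_{l-1}$. After $I_1$ we have $x_N\le6\epsilon$, and Lemma 3 gives the risk bound.

For graded sources, each $\mathcal A_l$ is a final segment of $1,\dots,N$, and the sorting rule is decreasing numerical order. Each block therefore consists of the last examples not yet assigned. The training order is $1,\dots,N$. ∎

## B. Proofs of Additional Results

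### B.1. Proof of Corollary 1

Put $x=A/n$ and $y=A/m$, with values in $[0,\infty]$. Then

$$N_{\rm eff}(\delta)/\kappa=\mathbf 1\{\delta\ge\beta\}\min\{\bar n,\delta/x\}+\min\{\bar m,\delta/y\}.$$

Hence $\Phi(c)$ is the larger of two suprema. One runs over all $\delta\le\Delta_0$ and keeps both summands. The other runs over those $\delta\le\Delta_0$ with $\delta<\beta$ and keeps only the second summand.

We use $e^{-\min\{a,b\}}=\max\{e^{-a},e^{-b}\}$ and $\sup_{0<\delta\le a}\delta e^{-c\delta/x}\asymp\min\{a,x\}$, with constants depending only on $c$. Up to such constants, $\Phi(c)$ is the sum of

$$\Delta_0e^{-c(\bar n+\bar m)},\qquad e^{-c\bar m}\min\{\Delta_0,x\},\qquad e^{-c\bar m}\min\{\Delta_0,\beta\},$$

$$\min\{\Delta_0,x,y\},\qquad\min\{\Delta_0,\beta,y\},\qquad e^{-c\bar n}\min\{\Delta_0,y\}.$$

The first five terms add up to $\Lambda(c)$ within a factor of 2. If $n\le m$, the sixth is at most the fourth. If $n>m$, it is at most $\Delta_0e^{-c(\bar n+\bar m)/2}$. Thus $\Lambda(c)\lesssim\Phi(c)\lesssim\Lambda(c/2)$, and Theorem 2 applies. ∎

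### B.2. Proof of Proposition 1

We may assume $\beta>0$. Use Lemmas 1 and 2 with $\delta=\Delta_0$. Let $j_0\ge1$ be the least integer with $\Delta_0e^{-\gamma(j_0-1)}\le\beta$. Then $\Delta_0e^{-\gamma(j_0-1)}\ge e^{-\gamma}\min\{\Delta_0,\beta\}$.

The easy source returns the fixed vector $z_j=\mathbf 1\{j<j_0\}$. By (b), its bias is at most $\sqrt{\mu\beta}=p\hat\Delta$. The mixture source is the unbiased Bernoulli source of Section A.2.1 with $1/q=1+h/(2C_1)$. Its variance is at most $\frac h2\|\nabla\mathcal L\|^2$.

As before, with probability at least $1/2$, the counter $j$ at the end of the mixture phase satisfies $\gamma(j-1)\le2\gamma mq\le2C_1^2\bar m$. Easy queries cannot raise the counter above $\max\{j,j_0\}$. By Lemma 2, with probability at least $1/4$ the excess risk is at least

$$C_1^{-1}e^{-\gamma}\min\{\beta,\ \Delta_0e^{-2C_1^2\bar m}\}.$$

Since $\gamma\le C_1$, averaging over $u$ completes the proof. ∎

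### B.3. Proof of Corollary 2

The sources are graded. Put

$$\beta=b^2/\mu,\qquad\epsilon_N=\beta^{1/3}(A/N)^{2/3},\qquad\delta_*=\min\Big\{\Delta_0,\ \beta,\ \frac{\sigma^2}{\mu(1+h)}\Big\}.$$

For $\delta\le\delta_*$, every $r_t(\delta)$ equals $\kappa\delta/A$. The number of $t$ with $\beta_t\le\delta$ lies between $N\sqrt{\delta/\beta}$ and $N\sqrt{\delta/\beta}+1$. Since $\delta\le A$,

$$(\delta/\epsilon_N)^{3/2}\le N_{\rm eff}(\delta)/\kappa\le(\delta/\epsilon_N)^{3/2}+1.$$

Once $\epsilon_N\le\delta_*$, the supremum in (2) over $\delta\le\delta_*$ is therefore $\Theta(\epsilon_N)$ for each fixed $c$. The supremum over larger $\delta$ is at most $\Delta_0e^{-cN_{\rm eff}(\delta_*)/\kappa}$, which is exponentially small in $N$. Theorem 2 gives the claim. ∎
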